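# The Limit Theorem for Group Fairness Projections via Knapsack Inversion

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the limit theorem of Si, Murthy, Blanchet and Nguyen (2021) for the optimal transport test of group fairness. The proof covers both their finite-support and their general assumptions. It rests on an exact inversion: the test statistic is at most $t$ if and only if, in every direction, the observed disparity is at most the value of a knapsack problem with budget $t$. This value satisfies a triangle inequality, and its limit can be read off from one explicit set of relabeled points. No localization of the dual optimizer, tightness criterion for processes, or convexity lemma is needed. The same argument gives the bound for composite fairness hypotheses.

## 1. Introduction

A classifier that treats two groups alike in the population will usually still show some disparity on a finite sample. An auditor therefore needs to know how much disparity chance can explain. Si et al. (2021) measure disparity by the least transportation cost of making the empirical distribution fair. Their main theorem states that, for a fair classifier, this cost multiplied by the sample size has a generalized chi-squared limit. Our aim is to prove that theorem as simply as possible.

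Projection statistics are familiar from empirical likelihood (Owen, 2001). Optimal transport versions for smooth estimating functions are studied by Blanchet et al. (2019) and Taskesen et al. (2021). A classifier is discontinuous, and Si et al. (2021) handle this by treating the dual objective as a stochastic process indexed by a Lagrange multiplier. They remove an estimated parameter from the process, compute its limiting mean, apply a weak law for triangular arrays, and prove tightness. A further lemma confines the maximizer to a compact set.

The simplest alternative we know is the convexity method for least absolute deviation regression (Pollard, 1991; Hjort & Pollard, 1993; Knight, 1998), although we have not seen it written out for this theorem. It replaces the last two steps by two general results, Lemmas 1 and 2 of Hjort & Pollard (1993). The first makes pointwise convergence of random convex functions locally uniform, and the second localizes their minimizers.

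In contrast, we never study the maximizer. We rewrite the event that the statistic is at most $t$ as a family of homogeneous inequalities, so that only the direction of the multiplier matters. The functional in these inequalities is subadditive. One application of the triangle inequality then controls all directions and the estimated parameter together.

The ingredients have precedents. Inversion is the classical way to treat sample quantiles, and testing one direction at a time is the union–intersection principle of Roy (1953). The closest earlier argument is that of Duchi et al. (2021, Proposition 1), who derive the generalized empirical likelihood theorem from worst-case means over divergence balls. Our functional is an instance of the dual formula for worst-case expectations over Wasserstein balls (Blanchet & Murthy, 2019; Gao & Kleywegt, 2023). For indicator losses, its knapsack structure appears in Chen et al. (2018) and Ho-Nguyen & Wright (2020), and Yang & Gao (2022) relate it to the density at the decision boundary. We select points by the greedy rule of Dantzig (1957). What we add is the proof assembled from these ideas; none of these works' results is assumed.

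This paper makes three contributions.

(1) We reduce the distribution function of the statistic to a knapsack functional by an exact finite-sample identity.

(2) We find the limit of this functional by elementary estimates and deduce Theorem 1 of Si et al. (2021), including the extension in their appendix.

(3) We obtain their Theorem 2, on composite hypotheses, with no further estimate.

Section 2 defines the statistic and the functional. Section 3 treats the simple null hypothesis, and Section 4 the composite one. Appendix A contains all proofs.

**Notations.** We write $[N]=\{1,\dots,N\}$ and $x^+=\max\{x,0\}$. Positive parts, absolute values and inequalities of vectors are taken coordinatewise, and $\|\cdot\|$ is the Euclidean or operator norm. A bullet stands for the sample index, so $g_\bullet=(g_i)_{i\in[N]}$. Convergence in distribution and in probability are written $\Rightarrow$ and $\xrightarrow{p}$.

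## 2. Problem Setup and Preliminaries

### 2.1. Group Fairness and the Projection Distance

Let $\mathcal C:\mathcal X\to\{0,1\}$ be a classifier and $X$ a feature vector. Let $U$ be a random vector determined by the sensitive attribute and the true label, with mean $\mu$. A fairness criterion is specified by an $\mathbb R^m$-valued function $\phi$. Put

$$
C=\mathcal C(X),\qquad W=\phi(U,\mu),\qquad b=\mathbb E[CW].
$$

The classifier is *fair* if the disparity $b$ is zero. For example, if $U$ lists the indicators of two groups, then $\phi(u,z)=u_1/z_1-u_2/z_2$ gives statistical parity.

Given a transportation cost $\bar c$, the cost of changing the prediction at $x$ is

$$
d(x)=\inf\{\bar c(x,x'):\mathcal C(x')\ne\mathcal C(x)\}\in[0,\infty].
$$

We abbreviate $d=d(X)$ and set

$$
\Phi=(2C-1)d,\qquad \xi=(2C-1)W.
$$

Let $(X_i,U_i)$, $i\in[N]$, be independent copies of $(X,U)$ with empirical measure $\hat{\mathbb P}^N$, and define $C_i,W_i,d_i,\xi_i$ accordingly. The sample versions of $\mu$, $b$ and $\xi_i$ are

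$$
\hat\mu=\frac1N\sum_i U_i,\qquad
\hat b=\frac1N\sum_i C_i\,\phi(U_i,\hat\mu),\qquad
\hat\xi_i=(2C_i-1)\,\phi(U_i,\hat\mu).
$$

The theorem of Si et al. (2021) concerns the quantity

$$
\mathcal D(\hat{\mathbb P}^N)=\sup_{\gamma\in\mathbb R^m}\Big\{\gamma^\top\hat b-\frac1N\sum_{i}\big(\gamma^\top\hat\xi_i-d_i\big)^+\Big\}\in[0,\infty].\tag{1}
$$

This is their definition, rewritten with $\min\{x,0\}=-(-x)^+$. Their Propositions 1 and 2 identify it with the cost of transporting $\hat{\mathbb P}^N$ to the set of fair distributions. We work directly from (1).

### 2.2. The Knapsack Functional

**Definition 1 (Knapsack functional).** For a fixed budget $t>0$ and $g\in\mathbb R^N$, let

$$
H_N(g)=\inf_{\lambda>0}\Big\{\lambda t+\sum_{i}\Big(\frac{g_i}{\sqrt N}-\lambda d_i\Big)^+\Big\}\in[0,\infty).\tag{2}
$$

Terms with $d_i=\infty$ vanish in (1) and (2). Formula (2) is the dual of the fractional knapsack problem in which relabeling point $i$ costs $d_i$ and gains $g_i/\sqrt N$. This explains the name, but the proofs use only the formula.

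**Lemma 1 (Triangle inequality).** *The functional $H_N$ is nondecreasing, positively homogeneous and subadditive, and $H_N(g)=H_N(g^+)$. In particular,*

$$
|H_N(g)-H_N(g')|\le H_N(|g-g'|).
$$

## 3. Limit For Simple Null Hypothesis via Knapsack Inversion

### 3.1. Knapsack Formulation for the Acceptance Event

**Proposition 1 (Inversion).** *For every $t>0$,*

$$
N\mathcal D(\hat{\mathbb P}^N)\le t
\quad\Longleftrightarrow\quad
\sqrt N\,\theta^\top\hat b\le H_N(\theta^\top\hat\xi_\bullet)\ \text{ for all }\theta\in\mathbb R^m.
$$

Both sides of the last inequality are positively homogeneous in $\theta$. It is therefore enough to check it on any ellipsoid centered at the origin.

### 3.2. Asymptotic Behavior of the Statistic

The following assumptions are those of Si et al. (2021), with their numbering. Let $\nu_y$ be the conditional law of $W$ given $\Phi=y$.

**Assumption 1 (Density and derivatives).** For some $v>0$:

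a) $\Phi$ has a positive continuous density $f$ on $(-v,v)$.

b) For each $u\in\operatorname{supp}(U)$, the map $z\mapsto\phi(u,z)$ has a continuous Jacobian $\phi_z(u,z)$ on $\|z-\mu\|<v$. The matrix $\Sigma_1=\mathbb E[WW^\top\mid\Phi=0]$ is positive definite.

**Assumption 2 (Finite support).** The set $\operatorname{supp}(U)$ is finite, and each map $y\mapsto\mathbb P(U=u\mid\Phi=y)$ is continuous near $0$.

**Assumption 2′ (General support).**

a) $\mathbb E\|U\|^2$, $\mathbb E\|W\|^2$ and $\mathbb E\|\phi_z(U,\mu)\|$ are finite.

b) $\|\phi_z(u,z)-\phi_z(u,\mu)\|\le M(u)\|z-\mu\|$ for $\|z-\mu\|<v$, where $\mathbb E M(U)<\infty$.

c) There are $\epsilon_0>0$ and a set $B$ with $\mathbb P(\Phi\in B)=1$ such that $\sup_{y\in B}\mathbb E[\|W\|^{2+\epsilon_0}\mid\Phi=y]<\infty$, and $\nu_y\to\nu_0$ in the type-1 Wasserstein distance as $y\to0$ within $B$.

Define

$$
S=f(0)\Sigma_1,\qquad J=\mathbb E[C\phi_z(U,\mu)],\qquad \Sigma=\operatorname{cov}(CW+JU),
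$$

and let $V\sim\mathcal N(0,\Sigma)$. The matrix $\Sigma$ may be singular.

**Theorem 1 (Si et al., 2021).** *Let Assumption 1 hold, together with Assumption 2 or 2′. If $b=0$, then*

$$
N\mathcal D(\hat{\mathbb P}^N)\Rightarrow\max_{\gamma\in\mathbb R^m}\Big\{\gamma^\top V-\tfrac12\gamma^\top S\gamma\Big\}=\tfrac12V^\top S^{-1}V .
$$

### 3.3. The Structure of the Argument

Let $\Theta=\{\theta\in\mathbb R^m:\theta^\top S\theta=1\}$, which is compact. On this ellipsoid the knapsack value is asymptotically constant.

**Proposition 2 (Limit of the knapsack value).** *Let Assumption 1 hold, together with Assumption 2 or 2′. For every $t>0$ and any value of $b$,*

$$
\Delta_N:=\sup_{\theta\in\Theta}\big|H_N(\theta^\top\hat\xi_\bullet)-\sqrt{2t}\,\big|\xrightarrow{p}0 .
$$

Theorem 1 follows by inserting this limit into Proposition 1. All three routes in the introduction need a central limit theorem for $\hat b$, an integral at the decision boundary, and a weak law at a fixed multiplier. Table 1 lists what each needs beyond these.

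*Table 1. The remaining steps in the three routes.*

| Task | Si et al. (2021) | Convexity method | This paper |
|---|---|---|---|
| Control an unbounded multiplier | Compactification lemma | Argmin lemma | Removed by Proposition 1 |
| Pass from one multiplier to all | Tightness of a process | Convexity lemma | Triangle inequality (A.4) |
| Replace $\hat\xi_i$ by $\xi_i$ | Separate expansion | Separate estimate | Last term of (A.4) |

## 4. Bound For Composite Null Hypothesis via Knapsack Inversion

For a tolerance $\epsilon\in\mathbb R^m_+$, the composite null hypothesis is $b\le\epsilon$. The corresponding quantity $\mathcal D_\epsilon(\hat{\mathbb P}^N)$ is obtained from (1) by replacing $\hat b$ with $\hat b-\epsilon$ and restricting $\gamma$ to $\mathbb R^m_+$. After inversion, this amounts to checking fewer directions.

**Theorem 2 (Si et al., 2021).** *Let Assumption 1 hold, together with Assumption 2 or 2′, and put*

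$$
Z=\max_{\gamma\in\mathbb R^m_+}\Big\{\gamma^\top V-\tfrac12\gamma^\top S\gamma\Big\}.
$$

*If $b\le\epsilon$, then every bounded, continuous, nondecreasing function $h$ satisfies*

$$
\limsup_{N\to\infty}\mathbb E\,h\big(N\mathcal D_\epsilon(\hat{\mathbb P}^N)\big)\le\mathbb E\,h(Z),
$$

*where $h(\infty)=\sup h$. For $m=1$, we have $Z=\frac12S^{-1}V^2\,\mathbb I\{V\ge0\}$.*

## Appendix A. Proofs

Put $v_0=v/2$ and $L=\sup_{\|z-\mu\|\le v_0}\|\phi_z(U,z)\|$, with sample copies $L_i$. We use Assumptions 2 and 2′ only through the following consequences, valid for some $\epsilon_0>0$ and a suitable version of the conditional laws:

$$
\mathbb E\big[\|U\|^2+\|W\|^2+L\big]<\infty,\tag{A.1}
$$

$$
\nu_y\Rightarrow\nu_0\ \text{ as }y\to0,\qquad \sup_y\mathbb E\big[\|W\|^{2+\epsilon_0}\mid\Phi=y\big]<\infty.\tag{A.2}
$$

Under Assumption 2, both are immediate because $U$ takes finitely many values. Under Assumption 2′, the bound $L\le\|\phi_z(U,\mu)\|+v_0M(U)$ gives (A.1). The set $B$ accumulates at $0$ because $f>0$, so Fatou's lemma extends the moment bound to $\nu_0$. Setting $\nu_y=\nu_0$ for $y\notin B$ then gives (A.2).

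Assumption 1a) implies $d>0$ almost surely, and (A.1) implies $\sqrt N(\hat\mu-\mu)=O_p(1)$. Expressions involving $\hat\mu$ are considered on the event $\|\hat\mu-\mu\|\le v_0$, whose probability tends to one.

### Appendix A.1. Proofs of Sections 2 and 3

**Proof of Lemma 1.** Monotonicity and invariance under $g\mapsto g^+$ hold for each $\lambda$ in (2). Clearly $H_N(0)=0$, and replacing $\lambda$ by $c\lambda$ gives $H_N(cg)=cH_N(g)$ for $c>0$. For subadditivity, evaluate the objective for $g+g'$ at $\lambda+\lambda'$, use $(x+y)^+\le x^++y^+$, and minimize over $\lambda$ and $\lambda'$. The last claim follows from $g\le g'+|g-g'|$ and symmetry. ∎

**Proof of Proposition 1.** Substitute $\gamma=\theta/(\lambda\sqrt N)$ in (1) and multiply by $\lambda N$. The inequality $N\mathcal D(\hat{\mathbb P}^N)\le t$ becomes

$$
\sqrt N\,\theta^\top\hat b\le\lambda t+\sum_i\Big(\frac{\theta^\top\hat\xi_i}{\sqrt N}-\lambda d_i\Big)^+
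\quad\text{for all }\theta\in\mathbb R^m,\ \lambda>0 .
$$

Now take the infimum over $\lambda$. ∎

We need two calculus facts, both proved in Appendix A.3. They hold under the assumptions of Proposition 2.

**Lemma A1.** *$V_N:=\sqrt N(\hat b-b)\Rightarrow V$.*

**Lemma A2.** *Fix $\theta\in\Theta$, and let $a=\theta^\top\xi$ and $F(x)=\mathbb E[a\,\mathbb I\{d<xa\}]$. Then $F(x)/x\to1$ as $x\downarrow0$.*

**Proof of Proposition 2.** Write $r=\sqrt{2t}$.

**Step 1: one direction.** Fix $\theta\in\Theta$, and let $a_i=\theta^\top\xi_i$ and $x=r/\sqrt N$. Relabeling the points of $I=\{i:d_i<xa_i\}$ has gain and cost

$$
G_N=\frac1{\sqrt N}\sum_{i\in I}a_i,\qquad T_N=\sum_{i\in I}d_i .
$$

With $\beta=t/\max\{t,T_N\}\in(0,1]$, we have

$$
\beta\,G_N\le H_N(a_\bullet)\le G_N+\frac{t-T_N}{r}.\tag{A.3}
$$

The upper bound is the objective in (2) at $\lambda=1/r$. For the lower bound, keep only the terms with $i\in I$ and use $y^+\ge\beta y$. The objective is then at least $\lambda t+\beta(G_N-\lambda T_N)\ge\beta G_N$ for every $\lambda$.

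The integral $\int_0^x a\,\mathbb I\{d<ya\}\,\mathrm dy$ equals $xa-d$ if $d<xa$, and zero otherwise. Hence Lemma A2 gives

$$
\mathbb E\,G_N=\sqrt N F(x)\to r,\qquad
\mathbb E\,T_N=N\Big(xF(x)-\int_0^xF(y)\,\mathrm dy\Big)\to\frac{r^2}2=t .
$$

By independence, $\operatorname{var}(G_N)$ and $\operatorname{var}(T_N/r)$ are both at most $\mathbb E[a^2\,\mathbb I\{d<xa\}]$. This tends to zero by dominated convergence, since $d>0$ almost surely. Chebyshev's inequality gives $G_N\xrightarrow{p}r$ and $T_N\xrightarrow{p}t$, so (A.3) yields

$$
H_N(\theta^\top\xi_\bullet)\xrightarrow{p}r .
$$

**Step 2: all directions.** Let $\Theta_\delta\subset\Theta$ be a finite $\delta$-net and $R=\max_{\theta\in\Theta}\|\theta\|$. If $\theta\in\Theta$ is within $\delta$ of $\theta'\in\Theta_\delta$, the mean value inequality gives

$$
|\theta^\top\hat\xi_i-\theta'^\top\xi_i|\le\delta\|\xi_i\|+R\,\|\hat\mu-\mu\|\,L_i .
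$$

By Lemma 1,

$$
\Delta_N\le\max_{\theta'\in\Theta_\delta}\big|H_N(\theta'^\top\xi_\bullet)-r\big|
+\delta\,H_N(\|\xi_\bullet\|)+R\,\|\hat\mu-\mu\|\,H_N(L_\bullet).\tag{A.4}
$$

The first term is $o_p(1)$ by Step 1. For the second, let $e_1,\dots,e_m$ be the standard basis. Since $\pm e_j/\sqrt{S_{jj}}\in\Theta$, Lemma 1 and Step 1 give

$$
H_N(\|\xi_\bullet\|)\le\sum_{j}\big[H_N(e_j^\top\xi_\bullet)+H_N(-e_j^\top\xi_\bullet)\big]\xrightarrow{p}\kappa:=2r\sum_j\sqrt{S_{jj}} .
$$

For the third, take $\lambda=1$ in (2). By dominated convergence,

$$
\frac{\mathbb E\,H_N(L_\bullet)}{\sqrt N}\le\frac t{\sqrt N}+\mathbb E\big(L-\sqrt N d\big)^+\to0,
$$

so the third term is $O_p(N^{-1/2})\,o_p(N^{1/2})=o_p(1)$. Thus $\Delta_N\le\delta\kappa+o_p(1)$ for every $\delta>0$. ∎

**Proof of Theorem 1.** By the Cauchy–Schwarz inequality,

$$
\rho(y):=\max_{\theta\in\Theta}\theta^\top y=(y^\top S^{-1}y)^{1/2}.
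$$

Fix $t>0$. Since $b=0$, Proposition 1 gives

$$
\big\{\rho(V_N)+\Delta_N\le\sqrt{2t}\big\}\subset\big\{N\mathcal D(\hat{\mathbb P}^N)\le t\big\}\subset\big\{\rho(V_N)-\Delta_N\le\sqrt{2t}\big\}.
$$

By Lemma A1, Proposition 2 and Slutsky's lemma, $\rho(V_N)\pm\Delta_N\Rightarrow\rho(V)$. Therefore

$$
\mathbb P\big(N\mathcal D(\hat{\mathbb P}^N)\le t\big)\to\mathbb P\big(\tfrac12V^\top S^{-1}V\le t\big)
$$

at every continuity point $t>0$ of the right side. All the variables are nonnegative, so this proves convergence in distribution. The two expressions for the limit agree by completing the square. ∎

### Appendix A.2. Proofs of Section 4

**Proof of Theorem 2.** Let $\Theta_+=\Theta\cap\mathbb R^m_+$ and $\rho_+(y)=\max_{\theta\in\Theta_+}\theta^\top y$. Maximizing along each ray shows that $Z=\frac12\max\{\rho_+(V),0\}^2$, which also gives the formula for $m=1$.

The substitution in the proof of Proposition 1 shows that $N\mathcal D_\epsilon(\hat{\mathbb P}^N)\le t$ exactly when

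$$
\sqrt N\,\theta^\top(\hat b-\epsilon)\le H_N(\theta^\top\hat\xi_\bullet)\quad\text{for all }\theta\in\Theta_+ .
$$

Since $b\le\epsilon$, the left side is at most $\theta^\top V_N$. Hence, for all but countably many $t>0$,

$$
\mathbb P\big(N\mathcal D_\epsilon(\hat{\mathbb P}^N)>t\big)\le\mathbb P\big(\rho_+(V_N)+\Delta_N>\sqrt{2t}\big)\to\mathbb P(Z>t).
$$

Every $Y\ge0$ satisfies $\mathbb E\,h(Y)=h(0)+\int_0^\infty\mathbb P(Y>t)\,\mathrm dh(t)$. The measure $\mathrm dh$ is finite and has no atoms, so the reverse Fatou lemma gives the claim. ∎

### Appendix A.3. Proofs of Technical Results

**Proof of Lemma A1.** This is the usual delta method. For $0<\delta\le v_0$, let

$$
\omega_\delta(u)=\sup_{\|z-\mu\|\le\delta}\|\phi_z(u,z)-\phi_z(u,\mu)\|.
$$

Since $\omega_\delta(U)\le2L$, dominated convergence gives $\mathbb E\,\omega_\delta(U)\to0$ as $\delta\downarrow0$. Define $E_N$ by

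$$
V_N=\frac1{\sqrt N}\sum_i(C_iW_i-b)+\Big[\frac1N\sum_iC_i\phi_z(U_i,\mu)\Big]\sqrt N(\hat\mu-\mu)+E_N .
$$

With probability tending to one, $\|\hat\mu-\mu\|\le\delta$, and then the mean value inequality gives

$$
\|E_N\|\le\sqrt N\|\hat\mu-\mu\|\cdot\frac1N\sum_i\omega_\delta(U_i).
$$

The first factor is $O_p(1)$. The second has mean $\mathbb E\,\omega_\delta(U)$, which can be made arbitrarily small. Thus $E_N=o_p(1)$. The bracket tends to $J$ by the law of large numbers, so

$$
V_N=\frac1{\sqrt N}\sum_i\big(C_iW_i-b+J(U_i-\mu)\big)+o_p(1)\Rightarrow V
$$

by the central limit theorem. ∎

**Proof of Lemma A2.** As in Si et al. (2021), we rescale the signed distance to the boundary. Put $w=\theta^\top W$ and

$$
q(s,w)=|w|\,\mathbb I\{s\text{ lies strictly between }0\text{ and }w\}.
$$

Considering $C=1$ and $C=0$ separately shows that $a\,\mathbb I\{d<xa\}=q(\Phi/x,w)$ whenever $d>0$.

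If $|\Phi|>v_0$ and $q(\Phi/x,w)\ne0$, then $x|w|>v_0$. The event $\{|\Phi|>v_0\}$ therefore contributes at most $v_0^{-1}\mathbb E[w^2\,\mathbb I\{x|w|>v_0\}]=o(1)$ to $F(x)/x$. On its complement, substitute $\Phi=xs$ to obtain

$$
\frac{F(x)}x=\int_{|s|\le v_0/x}\mathbb E\big[q(s,w)\mid\Phi=xs\big]\,f(xs)\,\mathrm ds+o(1).
$$

The density $f$ is bounded on $[-v_0,v_0]$, and $q(s,w)\le\min\{|w|,\,|w|^{2+\epsilon_0}|s|^{-1-\epsilon_0}\}$. By (A.2), the integrand is at most a constant multiple of the integrable function $\min\{1,|s|^{-1-\epsilon_0}\}$.

For fixed $s$, the function $q(s,\cdot)$ is continuous except possibly at $s$, and the moment bound in (A.2) makes it uniformly integrable. The weak convergence in (A.2) thus shows that the integrand tends to $f(0)\,\mathbb E[q(s,w)\mid\Phi=0]$, unless $s$ is one of the countably many atoms of $w$ under $\nu_0$. Since $\int q(s,w)\,\mathrm ds=w^2$, dominated convergence and Tonelli's theorem give

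$$
\frac{F(x)}x\to f(0)\,\mathbb E[w^2\mid\Phi=0]=\theta^\top S\theta=1 .\qquad∎
$$
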